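# CONTENT PRESERVATION IN ELECTROSTATIC GENERATIVE MODELING: THREE EXTRA DIMENSIONS ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacitor Chain Field Matching (C²FM) transports one data distribution to another along electrostatic field lines. Its transport theorem describes the law of the output, but not what the output retains of the input. We show that the answer depends on the number $N$ of extra augmented dimensions. Suppose that some sample-dependent amount of Gaussian noise hides the domain of a sample while leaving an attribute readable. For $N\ge3$ and a small plate gap, we prove that the field lines preserve that attribute. One transport does this for all such attributes at once, without knowing them or the noise levels. The bound needs no smoothness of the data and does not depend on their dimension. The threshold is sharp: for $N\le2$ the attribute can change with probability arbitrarily close to one. Optimal transport, Schrödinger bridges and flow matching also violate the guarantee. Finally, as $N\to\infty$ the field lines converge to a diffusion model with annihilation. As the gap closes, this model uses the least possible noise, and at every gap it exactly preserves independent factors shared by the two domains.

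| Extra dimensions | Behavior of the field lines | Result |
|---|---|---|
| $N\le2$ | can destroy noise-robust content | Theorem 3.2 |
| $N\ge3$ | preserve noise-robust content in every data dimension | Theorem 3.1 |
| $N\to\infty$ | add noise once, remove it once, and keep shared factors | Theorem 3.3 |

Table 1: The three regimes of the capacitor chain. The original method has $N=0$.

## 1 INTRODUCTION

Poisson Flow Generative Models (Xu et al., 2022; 2023) generate data by following the field lines of a charged data distribution. Electrostatic Field Matching (Kolesov et al., 2025, EFM) uses two opposite charges to translate between domains. Capacitor Chain Field Matching (Anonymous, 2027, C²FM) repeats the two plates periodically, so that the lines stay between them.

The theory of these methods shows that source samples arrive with the target law. A translator that ignores its input has the same property. Unpaired translation asks for more: what distinguishes the domains should change, and the remaining content should survive. Electrostatic methods have no cost function, pairing or labels with which to request this. Their field is fixed by superposition alone.

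This raises a question: *does Coulomb's law preserve content by itself?*

The answer is tied to the problem with which the C²FM paper ends, that of raising the augmented dimension. There it is proposed as a way to lighten the tails of the training kernel. We show that it also decides whether the translation can be trusted.

Our **contributions** are as follows:

- We prove that with three extra dimensions the chain preserves every attribute that is more robust to noise than the domain is. The bound is dimension-free (§3.1).
- We prove that no such bound holds with two or fewer extra dimensions (§3.2), or for the standard exact transports (§4).
- We identify the limit of infinitely many extra dimensions and compute the exact law of the noise it uses (§3.3).

## 2 BACKGROUND

We describe the chain in §2.1 and define content preservation in §2.2.

### 2.1 The Capacitor Chain

Let $\mathbb P,\mathbb Q$ be compactly supported probability measures on $\mathbb R^D$. We write points of the augmented space as $(x,w,z)\in\mathbb R^D\times\mathbb R^N\times\mathbb R$, with $D+N\ge2$. Positive copies of $\mathbb P$ lie at $w=0$, $z\in2L\mathbb Z$. Negative copies of $\mathbb Q$ lie at $w=0$, $z\in L+2L\mathbb Z$.

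This is C²FM applied to data padded with $N$ zeros. Our results therefore cover the unmodified method when the data lie in an affine subspace of codimension $N$.

Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, and put $p_t=\mathbb P*\gamma_t$ and $q_t=\mathbb Q*\gamma_t$. On $[0,L]$ define the probability density

$$\vartheta_t(z)=2\sum_{j\in\mathbb Z}\gamma_t(z-2jL)=\frac1L\Big(1+2\sum_{j\ge1}e^{-j^2\pi^2t/2L^2}\cos\frac{j\pi z}{L}\Big).$$

The Coulomb field of a unit charge at the origin is $-\frac12\int_0^\infty\nabla\gamma_t\,dt$. Summing over the copies, the chain field $E$ on the slab $\Omega=\{0<z<L\}$ satisfies

$$F:=2E=-\frac12\int_0^\infty\nabla\big[\gamma_t(w)\,\mu_t(x,z)\big]dt,\qquad \mu_t=p_t(x)\vartheta_t(z)-q_t(x)\vartheta_t(L-z).\tag{1}$$

We choose a field line at random according to flux. Positivity of $F_z$ in the next lemma is Theorem 3.1 of the C²FM paper.

**Lemma 2.1 (Field-line coupling).** *For each $z\in(0,L)$, the component $F_z(\cdot,\cdot,z)$ is a positive probability density. Draw $Z(L/2)$ on the midplane from this density and solve $dZ/dz=F/F_z$. Almost surely the line extends continuously to $[0,L]$. Its endpoints are $(X,0,0)$ and $(Y,0,L)$, with $X\sim\mathbb P$ and $Y\sim\mathbb Q$. For every measurable vector field $v$,*

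$$\mathbb E\int_0^L\big(v(Z)\cdot Z'\big)_+\,dz=\int_\Omega(v\cdot F)_+.\tag{2}$$

Given the input $X$, the only randomness is the choice of a line leaving it. When that line is unique, $Y$ is the image of $X$ under the C²FM map.

### 2.2 Content Preservation

Let $\mathcal C\subset\mathbb R^m$ have diameter at most one in the $\ell_1$ norm, with $m$ arbitrary. An **attribute** is a measurable map $A:\mathbb R^D\to\mathcal C$. Its **distortion** is $\mathbb E\|A(X)-A(Y)\|_1$.

Encoding label $j$ as $e_j/2$ makes the distortion the probability of changing the label. Bounded Euclidean features are covered too, because Euclidean space embeds almost isometrically in $\ell_1$.

Some attributes must change, since they distinguish the domains. We single out those that outlast the domain under noise.

A **noising rule** consists of levels $0<\sigma_1\le\dots\le\sigma_K$ and decompositions $\mathbb P=\sum_k\mathbb P_k$, $\mathbb Q=\sum_k\mathbb Q_k$ into nonnegative measures. Samples in part $k$ receive noise of standard deviation $\sigma_k$. A **reader** is any measurable map $G:\mathbb R^D\to\mathcal C$. With $\xi$ standard Gaussian, set

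$$\Delta=\frac12\sum_k\big\|(\mathbb P_k-\mathbb Q_k)*\gamma_{\sigma_k^2}\big\|_{L^1},$$

$$\varepsilon=\sum_k\ \sup_{0<s\le2\sigma_k}\int\mathbb E\|G(y+s\xi)-A(y)\|_1\,d(\mathbb P_k+\mathbb Q_k)(y).$$

The **leakage** $\Delta$ is the total variation distance between the two domains after noising, with $k$ revealed. The **reading error** $\varepsilon$ measures how well the attribute survives up to twice that noise.

Someone who knew the rule could translate by adding noise and then denoising toward the target. The electrostatic field is given neither the rule nor $A$ nor $G$.

## 3 CONTENT PRESERVATION BY THE CAPACITOR CHAIN

### 3.1 Main Theoretical Result

**Theorem 3.1 (Content preservation).** *There is a universal constant $C$ with the following property. Let $N\ge3$ and $L>0$, and let $\mathbb P,\mathbb Q$ be compactly supported. For any attribute, noising rule and reader, put*

$$\delta=\varepsilon+\Delta+e^{-\pi^2\sigma_1^2/2L^2}.$$

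*If $\delta<1$, the field-line coupling satisfies*

$$\mathbb E\|A(X)-A(Y)\|_1\le C\,\delta\,\Big(1+\frac{\log(1/\delta)}N\Big)\Big(1+\log\frac{\sigma_K}{\sigma_1}\Big).\tag{3}$$

The data dimension, the size of the supports and the number of labels do not appear. The last term of $\delta$ is negligible once the gap $L$ is a small fraction of $\sigma_1$.

For a single noise level and $N\ge\max\{3,\log(1/\delta)\}$, the bound is $O(\delta)$. No exact transport can improve this order in general, since the label frequencies of the two domains may differ by $\Delta$.

The proof is given in Appendix A. It does not track individual trajectories. By (2), the expected variation of a function along the lines is a flux integral. Superposition bounds this integral by the variation along the straight rays of single charges. We then smooth the reader so that its variation along such rays is dimension-free.

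### 3.2 Two Extra Dimensions Are Not Enough

**Theorem 3.2 (Sharpness of the threshold).** *Let $N\in\{0,1,2\}$ and $L,\sigma,\eta>0$. There are a dimension $D$, compactly supported $\mathbb P,\mathbb Q$ and a finite-valued label $A$ such that the single-level rule $\sigma_1=\sigma$ with reader $G=A$ has $\Delta\le\eta$ and $\varepsilon\le\eta$, while*

$$\Pr\big(A(X)\ne A(Y)\big)\ge1-\eta.$$

Taking $\sigma/L$ large and $\eta$ small makes $\delta$ arbitrarily small. Hence for $N\le2$ no function of $\delta$ that vanishes at zero can replace (3).

The failure is a relay. A small unmatched charge sends flux past a long sequence of classes. Each class absorbs some of this flux and sends its own samples onward instead.

The amount a class can exchange is governed by the heat kernel at the origin of $\mathbb R^N$, which has order $t^{-N/2}$. The total is unbounded exactly when $\int_1^\infty t^{-N/2}dt=\infty$. The threshold is thus the one between recurrence and transience of Brownian motion. The proof is given in Appendix B.

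### 3.3 The Diffusion Limit

Put $\theta=|w|^2/N$, which plays the role of noise variance. On the space of $(x,z,\theta)$ define

$$B=\big(-\tfrac12\nabla_{x,z}\mu_\theta,\ \mu_\theta\big),\qquad \mathcal V(t)=\tfrac12\|\mu_t\|_{L^1}.$$

Where $\mu_\theta\ne0$, the lines of $B$ solve $dx/d\theta=-\frac12\nabla_x\log|\mu_\theta|$. This is the probability flow ODE of a signed density. It runs toward more noise where the source dominates and toward less noise where the target dominates. It turns where the two charges annihilate.

**Theorem 3.3 (Diffusion with annihilation).** *Fix $\mathbb P,\mathbb Q$ and $L$. As $N\to\infty$, the path $z\mapsto(x(z),\theta(z))$ converges in law, in the uniform norm on $[0,L]$, to a flux-distributed line of $B$. This line transports $\mathbb P$ to $\mathbb Q$ and has the following properties.*

1. *The variance $\theta$ increases to a maximum $\tau$ and then decreases to zero.*
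2. *For every $t>0$ we have $\Pr(\tau>t)=\mathcal V(t)$, and*
$$\mathrm{TV}(p_t,q_t)\le\mathcal V(t)\le\mathrm{TV}(p_t,q_t)+\tfrac4\pi e^{-\pi^2t/2L^2}.$$
3. *Suppose $\mathbb P=R\otimes\mathbb P'$ and $\mathbb Q=R\otimes\mathbb Q'$ for some orthogonal splitting $x=(a,b)$. Then input and output have the same $a$ almost surely.*

Part 2 is an optimality statement. Suppose Brownian motions started from $\mathbb P$ and $\mathbb Q$ are coupled to agree from a random time $\tau'$ on. Following the first forward and the second backward gives an exact translation. The coupling inequality forces $\Pr(\tau'>t)\ge\mathrm{TV}(p_t,q_t)$. The limiting lines meet this bound for all $t$ simultaneously, up to a term that vanishes as $L\to0$.

Part 3 complements Theorem 3.1: a shared independent factor is kept even when it is not robust to noise. The proof is given in Appendix C.

## 4 RELATION TO OTHER METHODS

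The transport theorems of EFM, Interaction Field Matching (Manukhov et al., 2026), C²FM and Beckmann transport models (Lee et al., 2026) establish the output marginal. Shlenskii et al. (2026) relate forward-only fields to conditional flow matching. Theorem 3.1 concerns the joint law of input and output. Identifiability results for unpaired translation, such as Shrestha & Fu (2024), obtain information on that joint law by matching several conditional distributions.

The idea that noise can erase a domain and spare content underlies SDEdit (Meng et al., 2022). Li & Chen (2024) study the noise levels at which features survive. SDEdit needs a chosen level and does not reach the target law exactly. The following common exact methods have no guarantee like (3), with or without padding.

**Proposition 4.1 (Other exact transports).** *For each method below there are examples with a single noise level and arbitrarily small $\varepsilon+\Delta$ in which a label changes with the stated probability.*

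1. *Probability at least $1/2$, for any method whose coupling of $\mathbb P$ with itself is symmetric and whose output is translated when the target is translated.*
2. *Probability one, for optimal transport with any cost that is a strictly increasing function of distance.*

Part 1 includes the Brownian Schrödinger bridge at every regularization. It also includes the ideal maps of flow matching with independent pairs (Lipman et al., 2023) and of dual diffusion implicit bridges (Su et al., 2023). The proof is given in Appendix D.

The smoothing step in our proof is a form of randomized smoothing (Cohen et al., 2019). We also average over the variance, which removes the dimension from the estimate.

Xu et al. (2023) showed that the field of a single charged plate tends to a diffusion model as the augmented dimension grows. Davey (2018) develops the general passage from elliptic to parabolic equations. Stochastic couplings that attain the total variation bound go back to Griffeath (1975). Theorem 3.3 shows that, for two opposite charges, the limiting field lines attain it through an ODE.

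## 5 DISCUSSION AND LIMITATIONS

Superposition is usually valued because it removes the need for a transport plan. Our results give it a second role, since it is the step in the proof that makes content preservation possible. They also suggest a design rule: add at least three augmented coordinates, and keep the gap below the noise levels of interest.

The theorems concern the exact field of the infinite chain. We do not bound training, truncation or discretization error, and we report no experiments. The constant in (3) is not optimized, and we do not know whether its logarithms are necessary. Theorem 3.1 says nothing about attributes that isotropic noise destroys before it hides the domain.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## REPRODUCIBILITY STATEMENT

The results are theoretical and are proved in Appendices A–D.

## REFERENCES

Anonymous. Capacitor chain field matching for electrostatic generative modeling. Submitted to *ICLR*, 2027.

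J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

B. Davey. Parabolic theory as a high-dimensional limit of elliptic theory. *Archive for Rational Mechanics and Analysis*, 228, 2018.

D. Griffeath. A maximal coupling for Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31, 1975.

A. Kolesov, S. Manukhov, V. Palyulin, and A. Korotin. Field matching: an electrostatic paradigm to generate and transfer data. *ICML*, 2025.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

C.-K. Lee et al. Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692, 2026.

M. Li and S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.

Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

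S. Manukhov, A. Kolesov, V. Palyulin, and A. Korotin. Interaction field matching: Overcoming limitations of electrostatic models. *ICLR*, 2026.

C. Meng et al. SDEdit: Guided image synthesis and editing with stochastic differential equations. *ICLR*, 2022.

D. Shlenskii, A. Varlamov, N. Buzun, and A. Korotin. Unlocking the duality between flow and field matching. arXiv:2602.02261, 2026.

S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*, 2024.

X. Su, J. Song, C. Meng, and S. Ermon. Dual diffusion implicit bridges for image-to-image translation. *ICLR*, 2023.

Y. Xu, Z. Liu, M. Tegmark, and T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.

Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark, and T. Jaakkola. PFGM++: Unlocking the potential of physics-inspired generative models. *ICML*, 2023.

## A PROOF OF THE MAIN THEOREM

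### A.1 The field-line coupling

By Jacobi's product formula, $\vartheta_t(z)$ is a positive multiple of $\prod_{j\ge1}(1+2\kappa^{2j-1}\cos(\pi z/L)+\kappa^{4j-2})$, where $\kappa=e^{-\pi^2t/2L^2}$. Hence $\vartheta_t'<0$ on $(0,L)$. Integrating the cosine series over $(0,L/2)$ then gives

$$\|\vartheta_t-\vartheta_t(L-\cdot)\|_{L^1}=\frac8\pi\sum_{j\ge0}\frac{(-1)^j\kappa^{(2j+1)^2}}{2j+1}\le\frac8\pi e^{-\pi^2t/2L^2}.\tag{4}$$

*Proof of Lemma 2.1.* Put $k_z(t)=-\frac12\vartheta_t'(z)=\partial_t\int_z^L\vartheta_t$. This is positive and has integral $1-z/L$ over $t>0$. By (1),

$$F_z=\int_0^\infty\gamma_t(w)\big[p_t(x)k_z(t)+q_t(x)k_{L-z}(t)\big]dt.\tag{5}$$

Thus $F_z$ is a positive probability density. As $z\to0$, the measure $k_z(t)dt$ converges weakly to a unit mass at $t=0$. So (5) converges to the padded $\mathbb P$ as $z\to0$ and to the padded $\mathbb Q$ as $z\to L$.

The field is smooth and divergence-free in $\Omega$. By Liouville's formula, the lines that reach height $z$ have there the density $F_z$, restricted to the points they reach. Therefore (2) holds with "$\le$" for maximal solutions.

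Let $n=D+N$ and $r=|(x,w)|$. Pairing adjacent opposite plates gives, for large $r$,

$$|F|\lesssim\sum_{j\in\mathbb Z}(r^2+j^2)^{-(n+1)/2}\lesssim r^{-n}.$$

The probability of crossing the region $\{R<r<2R\}$ is at most $R^{-1}\int_{R<r<2R}|F|=O(1/R)$. So almost every line is bounded.

Since $F$ is integrable on bounded subsets of $\Omega$, almost every line has finite length. It therefore exists on all of $(0,L)$ and has limits at both ends. Its law at height $z$ has mass one, so it equals $F_z$. This gives equality in (2) and the laws of the endpoints. □

### A.2 Smoothing along rays

In the rest of Appendix A, $C$ denotes universal constants. Let $\mathsf m(v)=(1-|v-2|)_+$, a probability density on $[1,3]$, and let $\chi(u)=3u^2-2u^3$. For measurable $\psi:\mathbb R^D\to\{0,1\}$ and $\lambda>0$, define the smooth functions

$$\phi(x,\lambda)=\int_1^3\mathsf m(v)\,(\psi*\gamma_{\lambda v})(x)\,dv,\qquad\Psi=\chi\circ\phi.$$

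**Lemma A.1 (Dimension-free variation).** *Let $y\in\mathbb R^D$, $c\in\{0,1\}$ and $a\ge0$, and put*

$$I(a,\lambda)=\int_1^3\Pr\big(\psi(y+\sqrt{a+\lambda v}\,\xi)\ne c\big)\,dv.$$

*Then $|\Psi(y,\lambda)-c|\le3I(0,\lambda)$. For $a>0$,*

$$\mathbb E\big|\partial_a\Psi(y+\sqrt a\,\xi,\lambda)\big|\le C\Big(\frac1\lambda+\frac1{\sqrt{\lambda a}}\Big)I(a,\lambda),\qquad\mathbb E\big|\partial_\lambda\Psi(y+\sqrt a\,\xi,\lambda)\big|\le\frac C\lambda I(a,\lambda).$$

*Proof.* Norms are in $L^2$ of the standard Gaussian measure. Let $T_\rho g(\xi)=\mathbb E_\zeta\, g(\rho\xi+\sqrt{1-\rho^2}\,\zeta)$ be the Ornstein–Uhlenbeck operator. It multiplies Hermite polynomials of degree $j$ by $\rho^j$. Therefore

$$\|T_\rho\|\le1,\qquad\|\partial_\rho T_\rho\|\le\sup_j j\rho^{j-1}\le\frac1{1-\rho}\le\frac2{1-\rho^2}.$$

Put $g_u(\xi)=\psi(y+\sqrt u\,\xi)-c$, so that $I=\int_1^3\|g_{a+\lambda v}\|^2dv$. Using the total variance $u=a+\lambda v$ as the integration variable,

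$$f:=\phi(y+\sqrt a\,\xi,\lambda)-c=\int\frac1\lambda\,\mathsf m\Big(\frac{u-a}\lambda\Big)\,T_{\sqrt{a/u}}\,g_u(\xi)\,du.$$

In this form, neither derivative falls on $g_u$. By scaling, it suffices to estimate at $\lambda=1$. For $v=u-a\ge1$,

$$\big\|\partial_aT_{\sqrt{a/u}}\big\|\le\frac1{2\sqrt{au}}\cdot\frac{2u}v=\sqrt{\frac1{v^2}+\frac1{va}}\le1+a^{-1/2}.$$

We have $\mathsf m\le1$, $|\mathsf m'|\le1$ and $|\mathsf m+v\mathsf m'|\le3$. The Minkowski and Cauchy–Schwarz inequalities give

$$\|f\|\le\sqrt I,\qquad\|\partial_af\|\le(2+a^{-1/2})\sqrt{2I},\qquad\|\partial_\lambda f\|\le3\sqrt{2I}.$$

Finally, $|\chi(\phi)-c|\le3f^2$ and $0\le\chi'(\phi)\le6|f|$. The first inequality at $a=0$ gives the first claim. The second, with Cauchy–Schwarz, gives the other two. □

### A.3 Proof of Theorem 3.1

**Step 1: reduction to rays.** Let $\xi_x,\xi_w$ be independent standard Gaussians. For $t>t_0\ge0$ put

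$$\Gamma_{y,t_0}(t)=\big(y+\sqrt{t-t_0}\,\xi_x,\ \sqrt t\,\xi_w\big).$$

This point has density $h_t=\gamma_{t-t_0}(x-y)\gamma_t(w)$, and its velocity is $-\frac12\nabla\log h_t$. So for smooth $\Phi(x,w)$ and measurable $O\subset\mathbb R^{D+N}$,

$$\frac12\int_O|\nabla h_t\cdot\nabla\Phi|=\mathbb E\Big[\mathbf 1_O(\Gamma_{y,t_0}(t))\,\Big|\frac d{dt}\Phi(\Gamma_{y,t_0}(t))\Big|\Big]=:\mathcal D_{y,t_0}(t).$$

Split $\mu_t=\sum_k\mu_t^k$ according to the noising rule. For $t\le\sigma_k^2$, expand $\mu_t^k$ over the point charges of $\mathbb P_k$ and $\mathbb Q_k$. For $t>\sigma_k^2$, first write

$$\mu_t^k=\big((\mathbb P_k-\mathbb Q_k)*\gamma_t\big)\vartheta_t(z)+(\mathbb Q_k*\gamma_t)\big(\vartheta_t(z)-\vartheta_t(L-z)\big),$$

and then use $\gamma_t=\gamma_{\sigma_k^2}*\gamma_{t-\sigma_k^2}$ in the variable $x$. By (4), after taking absolute values and integrating over $z$, the remaining charge is dominated by

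$$\nu_k=\big|(\mathbb P_k-\mathbb Q_k)*\gamma_{\sigma_k^2}\big|+\tfrac8\pi e^{-\pi^2\sigma_1^2/2L^2}\,\mathbb Q_k*\gamma_{\sigma_k^2},\qquad\sum_k\|\nu_k\|_{L^1}\le3\delta.$$

Now (1), (2) and the triangle inequality give

$$\mathbb E\int_0^L\mathbf 1_O(Z)\Big|\frac d{dz}\Phi(Z)\Big|dz\le\sum_k\int\!\!\int_0^{\sigma_k^2}\mathcal D_{y,0}\,dt\,d(\mathbb P_k+\mathbb Q_k)(y)+\sum_k\int\!\!\int_{\sigma_k^2}^\infty\mathcal D_{y,\sigma_k^2}\,dt\,\nu_k(y)\,dy.\tag{6}$$

We call the rays in the first sum *short* and those in the second sum *long*.

**Step 2: confinement to a tube.** Put $\beta=2N+3\log(1/\delta)$ and $S=|\xi_w|^2/\beta$. Lemma 1 of Laurent & Massart (2000) states that $\Pr(|\xi_w|^2\ge N+2\sqrt{Nu}+2u)\le e^{-u}$. Therefore

$$\Pr(S>1)\le\delta,\qquad\mathbb E\,S^{-1}=\frac\beta{N-2}\le6+\frac{9\log(1/\delta)}N.\tag{7}$$

The finiteness of $\mathbb E\,S^{-1}$ is where $N\ge3$ is needed.

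Let $\mathcal T=\{|w|^2<2\beta\sigma_K^2\}$. Apply (6), with $O$ the whole space, to a smooth nondecreasing function of $|w|^2$ that equals zero below $\beta\sigma_K^2$ and one above $2\beta\sigma_K^2$. Its variation is at most one along any ray. It is zero along short rays with $S\le1$. Since field lines start at $w=0$,

$$\Pr(Z\text{ leaves }\mathcal T)\le2\delta+3\delta=5\delta.\tag{8}$$

**Step 3: test functions.** For $\omega=(j,r)\in\{1,\dots,m\}\times\mathbb R$ and $c\in\mathcal C$, put $c_\omega=\mathbf 1\{c_j>r\}$. With $d\omega$ the product of counting and Lebesgue measure,

$$\|c-c'\|_1=\int|c_\omega-c'_\omega|\,d\omega.$$

Let $\Psi_\omega$ be the smoothing of $\psi=G_\omega$ from §A.2, and define

$$\Phi_\omega(x,w)=\Psi_\omega\Big(x,\ \tfrac12\big(\sigma_1^2+|w|^2/\beta\big)\Big).$$

The first claim of Lemma A.1, with $c=A_\omega(y)$, gives

$$\int\!\!\int|\Phi_\omega(y,0)-A_\omega(y)|\,d\omega\,d(\mathbb P+\mathbb Q)(y)\le6\varepsilon.$$

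On a line that leaves $\mathcal T$, the distortion is at most one. On any other line, we compare $A_\omega$ with $\Phi_\omega$ at both ends. Hence

$$\mathbb E\|A(X)-A(Y)\|_1\le5\delta+6\varepsilon+\int\mathbb E\int_0^L\mathbf 1_{\mathcal T}(Z)\Big|\frac d{dz}\Phi_\omega(Z)\Big|dz\,d\omega.\tag{9}$$

**Step 4: variation inside the tube.** Fix a ray $\Gamma_{y,t_0}$ and condition on $\xi_w$. The smoothing parameter along the ray is $\lambda(t)=\frac12(\sigma_1^2+tS)$. The ray lies in $\mathcal T$ exactly when $t<2\sigma_K^2/S$.

Apply Lemma A.1 with $a=t-t_0$ and $c=A_\omega(y)$, and integrate over $\omega$. This gives

$$\int\mathbb E_{\xi_x}\Big|\frac d{dt}\Phi_\omega(\Gamma_{y,t_0}(t))\Big|d\omega\le C\,W(t)\,e(y,t),$$

where

$$W(t)=\frac{1+S}{\lambda(t)}+\frac1{\sqrt{\lambda(t)(t-t_0)}},\qquad e(y,t)=\int_1^3\mathbb E_\xi\big\|G\big(y+\sqrt{t-t_0+\lambda(t)v}\,\xi\big)-A(y)\big\|_1dv.$$

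Let $\ell=1+\log(\sigma_K/\sigma_1)$. Use $\lambda(t)\ge\lambda(t-t_0)$ and substitute $r=(t-t_0)S/\sigma_1^2$. Then

$$\int_{t_0<t<2\sigma_K^2/S}W(t)\,dt\le\int_0^{2\sigma_K^2/\sigma_1^2}\Big(\frac{2(1+S)}{S(1+r)}+\frac{\sqrt2}{\sqrt{Sr(1+r)}}\Big)dr\le C\ell\,(1+S^{-1}).$$

We always have $e\le2$. The right side of (6), with $O=\mathcal T$ and integrated over $\omega$, splits into three parts.

- *Short rays with $S\le1$.* Here $t\le\sigma_k^2$ and $\lambda(t)\le\sigma_k^2$, so the noise variance in $e$ is at most $4\sigma_k^2$. Thus $\int e\,d(\mathbb P_k+\mathbb Q_k)$ is at most twice the $k$-th term of $\varepsilon$. The contribution is at most $C\ell\varepsilon(1+\mathbb ES^{-1})$.
- *Short rays with $S>1$.* Their total weight is at most $2\delta$, and $1+S^{-1}\le2$. The contribution is at most $C\ell\delta$.
- *Long rays.* Their total weight is at most $3\delta$, and $S$ is independent of the starting point. The contribution is at most $C\ell\delta(1+\mathbb ES^{-1})$.

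Substituting these bounds and (7) into (9) proves (3). □

## B PROOF OF THE SHARPNESS OF THE THRESHOLD

**Construction.** Put $H=10\sigma^2$ and $s(x)=|x|^2/D$. Let $V$ have the probability density $2k_{L/2}$ from §A.1. Choose $h\in(0,H/4)$ such that

$$\Pr\big(\operatorname{dist}(V,H\mathbb Z)\le2h\big)<\eta/2.$$

Let $U_j$ be uniform on the sphere $s(x)=jH$, so that $U_0$ is the point mass at the origin. Define

$$\mathbb P=\frac1M\Big(U_0+\sum_{j=1}^J\frac\alpha jU_j\Big),\qquad\mathbb Q=\frac1M\Big(U_{J+1}+\sum_{j=1}^J\frac\alpha jU_j\Big),\qquad M=1+\sum_{j=1}^J\frac\alpha j.$$

The constant $\alpha>0$ is fixed below and depends only on $H,h,L$. We then choose $J$ so that $M\ge1/\eta$, and finally let $D\to\infty$.

Let $A(x)$ be the element of $\{0,\dots,J+1\}$ nearest to $s(x)/H$. Clearly $\Delta\le\mathrm{TV}(\mathbb P,\mathbb Q)=1/M\le\eta$. For $y$ on sphere $j$ we have $s(y+\sqrt t\,\xi)\to jH+t$ in probability, uniformly for bounded $t$. Since $4\sigma^2<H/2$, it follows that $\varepsilon\to0$.

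**The flux through a cylinder.** Let

$$\mathcal S=\{s\in[H/2,\,JH+H/2]:\operatorname{dist}(s,H\mathbb Z)\ge h\},$$

and fix $s\in\mathcal S$. By rotational symmetry, the outward flux density through $\{s(x)=s\}$ depends only on $(w,z)$. Let $f_s(w,z)$ be its integral over the sphere.

By (1), the heat equation and the divergence theorem, the charge $U_j$ on the source plate contributes

$$\int_0^\infty\gamma_t(w)\vartheta_t(z)\,dR_j(t),\qquad R_j(t)=\Pr\big(s(y+\sqrt t\,\xi)>s\big),\quad y\sim U_j.$$

On the target plate, $z$ is replaced by $L-z$ and the sign changes.

If $jH<s$, the ray $y+\sqrt t\,\xi$ leaves the ball exactly once. Then $dR_j$ is a probability measure, and it converges weakly to the point mass at $s-jH$.

If $jH>s$, the total variation of $dR_j$ is at most twice the probability that the ray meets the ball. This tends to zero, because the angle between $y$ and $\xi$ tends to $\pi/2$.

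The map $t\mapsto\gamma_t\vartheta_t$ is bounded and continuous into $L^1$ for $t>0$. Hence $Mf_s$ converges in $L^1$ to

$$\gamma_s(w)\vartheta_s(z)+\sum_{j\ge1,\ jH<s}\frac\alpha j\,\gamma_{v_j}(w)\big[\vartheta_{v_j}(z)-\vartheta_{v_j}(L-z)\big],\qquad v_j=s-jH\ge h.\tag{10}$$

**The limiting flux is outward.** Because $N\le2$,

$$\frac1j\gamma_{v_j}(w)\le\frac1j\Big(\frac s{v_j}\Big)^{N/2}\gamma_s(w)\le\frac s{jv_j}\gamma_s(w)\le\Big(1+\frac Hh\Big)\gamma_s(w).$$

By the cosine series, the bracket in (10) has absolute value at most $C_{h,L}\,e^{-\pi^2v_j/2L^2}$. The $v_j$ are spaced by $H$. So the sum in (10) has absolute value at most $\alpha C_{H,h,L}\,\gamma_s(w)$, uniformly in $J$ and $s$.

Also $\vartheta_s\ge c_{H,L}>0$ for $s\ge H/2$. Taking $\alpha=c_{H,L}/C_{H,h,L}$ makes (10) nonnegative.

Consequently the inward flux $\int(f_s)_-$ tends to zero for every $s\in\mathcal S$, and it is bounded by $4$. Apply (2) with $v=-\mathbf 1_{\mathcal S}(s(x))\nabla s(x)$. By the coarea formula and dominated convergence, the expected total decrease of $s(x)$ along a line, counted within $\mathcal S$, tends to zero.

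**Conclusion.** Suppose $A(X)=A(Y)=j$, so that $1\le j\le J$. If the line meets the midplane with $|s(x)-jH|>2h$, it must cross one of the intervals $[jH+h,jH+2h]$ and $[jH-2h,jH-h]$ inward. Both lie in $\mathcal S$. By Markov's inequality, this event has probability tending to zero.

By (5), the value of $s(x)$ at the midplane converges in law to a mixture of the variables $iH+V$. It lies within $2h$ of $H\mathbb Z$ with limiting probability below $\eta/2$. Thus $\Pr(A(X)=A(Y))<\eta$ for large $D$. □

## C PROOF OF THE DIFFUSION LIMIT

The two bounds on $\mathcal V$ follow by integrating out $z$ and from (4). In particular $\mathcal V(t)\to0$ as $t\to\infty$. The map $t\mapsto(\mu_t,\nabla\mu_t)$ is continuous into $L^1$ for $t>0$, with

$$\|\mu_t\|_{L^1}\le2,\qquad\|\nabla\mu_t\|_{L^1}\le2\sqrt{(D+1)/t}.\tag{11}$$

**The limiting lines.** The heat equation gives $\operatorname{div}B=0$. The component

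$$B_z=p_\theta(x)k_z(\theta)+q_\theta(x)k_{L-z}(\theta)$$

is a positive probability density in $(x,\theta)$. Start a line at the midplane from this density. As in §A.1, identity (2) for $B$ holds at first with "$\le$".

The probability that $\theta$ crosses $[\Theta,2\Theta]$ is at most $\Theta^{-1}\int_\Theta^{2\Theta}2\mathcal V$. This tends to zero as $\Theta\to\infty$. The probability of such a crossing while $z\in[h,L-h]$ also tends to zero as $\Theta\to0$, because the mass of $|\mu_t|$ in that strip vanishes as $t\to0$.

By (11), $B$ is integrable on $\{\theta<\Theta\}$. Almost every line therefore has finite length and exists for all $z\in(0,L)$. As before, equality holds in (2). The endpoints have $\theta=0$ and laws $\mathbb P,\mathbb Q$.

**Convergence.** Let $S_N=|\xi_w|^2/N$. Under $\gamma_t(w)$, the variable $\theta$ has the law of $tS_N$. Pushing (1) forward to $(x,z,\theta)$ and substituting $t=\theta/S_N$ gives

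$$B^N=\Big(-\tfrac12\mathbb E\big[S_N^{-1}\nabla\mu_{\theta/S_N}\big],\ \mathbb E\,\mu_{\theta/S_N}\Big).$$

By rotational symmetry in $w$, the projected field lines are the flux-distributed lines of $B^N$.

We have $S_N\to1$ in probability, and each fixed positive or negative moment of $S_N$ is eventually bounded. The functions $\mu_t$ and $\nabla\mu_t$ are bounded by a constant times $1+t^{-(D+2)/2}$. So $B^N\to B$ locally uniformly. By (11) and dominated convergence, $B^N\to B$ also in $L^1(\{\theta<\Theta\})$ for every $\Theta$.

By Scheffé's lemma, the midplane laws converge in total variation. Continuous dependence of ODE solutions on the field then gives convergence in law of the paths on each interval $[h,L-h]$.

It remains to control the two end pieces. By (2), the probability that their total length exceeds $r$ has limit superior, as $N\to\infty$, at most

$$\frac1\Theta\int_0^\Theta2\mathcal V(t)\,dt+\frac1r\int_{\{\theta<\Theta,\ z\notin[h,L-h]\}}|B|.$$

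The first term bounds the probability of reaching level $\Theta$. Let $h\to0$ and then $\Theta\to\infty$. This proves convergence on $[0,L]$.

**Part 1.** Parametrize a line so that its velocity is $B$. Along it,

$$\dot\theta=\mu,\qquad\dot\mu=-\tfrac12|\nabla_{x,z}\mu|^2+\mu\,\partial_\theta\mu.$$

At a zero of $\mu$ we have $\dot\mu\le-2B_z^2<0$. Hence $\mu$ has at most one zero, where it passes from positive to negative. Since $\theta$ is positive and tends to zero at both ends, there is exactly one.

**Part 2.** By part 1, a line crosses level $t$ twice if $\tau>t$, and not at all if $\tau<t$. So (2) gives, for all measurable $g\ge0$,

$$2\int g(t)\Pr(\tau>t)\,dt=\int g(t)\,\|\mu_t\|_{L^1}\,dt.$$

Thus $\Pr(\tau>t)=\mathcal V(t)$ for almost every $t$. Both sides are right-continuous, so equality holds for every $t>0$.

**Part 3.** With $r_\theta=R*\gamma_\theta$, the signed density factors as $\mu_\theta=r_\theta(a)\,\tilde\mu_\theta(b,z)$. Along a line,

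$$\dot a=-\tfrac12\tilde\mu_\theta\nabla r_\theta(a)=-\tfrac12\nabla\log r_\theta(a)\,\dot\theta.$$

The ODE $da/d\theta=-\frac12\nabla\log r_\theta(a)$ has a smooth global flow on $\theta>0$, since $R$ has compact support. By the displayed identity, the image of $a$ under this flow from level $\theta$ to level $1$ is constant along the line. So $(a,\theta)$ stays on a single solution of the ODE, on both sides of the turn. The two endpoints of the line are both the limit of that solution as $\theta\to0$. □

## D PROOF OF PROPOSITION 4.1

**Part 1.** Let $\mathbb P$ be uniform on the union of the unit balls centered at $jHe_1$, $1\le j\le J$. Let $\mathbb Q$ be its translate by $He_1$. Let $A=G$ return the index of the nearest of the $J+1$ centers. At level $\sigma=1$ we have $\Delta\le1/J$, and $\varepsilon\to0$ as $H\to\infty$.

By the two assumptions on the method, $Y=X'+He_1$, where $(X,X')$ is exchangeable. The label is kept only if $A(X')=A(X)-1$. This event has the same probability as the disjoint event $A(X')=A(X)+1$. Its probability is therefore at most $1/2$.

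**Part 2.** Let $k\ge2$, and let $b_c$ be the binomial law $\mathrm{Bin}(k,\frac12)$ conditioned on parity $c\in\{0,1\}$. Writing $\delta_u$ for the point mass at $u$,

$$b_0-b_1=2^{1-k}(\delta_0-\delta_1)^{*k}.$$

Since $\|(\delta_0-\delta_1)*\gamma_1\|_{L^1}\le1$, we get $\mathrm{TV}(b_0*\gamma_k,\,b_1*\gamma_k)\le2^{-k}$. With $n=k^4$, define

$$\mathbb P=\tfrac12\delta_0\otimes b_0^{\otimes n}+\tfrac12\delta_k\otimes b_1^{\otimes n},\qquad\mathbb Q=\tfrac12\delta_0\otimes b_1^{\otimes n}+\tfrac12\delta_k\otimes b_0^{\otimes n}.$$

Take $A=G=\mathbf 1\{x_1>k/2\}$ and $\sigma^2=k$. Then $\Delta\le k^42^{-k}$ and $\varepsilon\le2e^{-k/32}$.

The reflection $x_1\mapsto k-x_1$ transports $\mathbb P$ to $\mathbb Q$ and moves every point by $k$. Every other move between the supports is longer. It either changes the parity of all $n$ remaining coordinates, which has length at least $k^2$, or it changes $x_1$ together with some other coordinate.

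The reflection is therefore the unique optimal plan for every strictly increasing cost. It changes the label of every point. □
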